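\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Cost}{\mathrm{Cost}}

\title{An Equivalence between Prophet Inequalities and\\ Two-Sided Markets with Unit-Supply Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun and Kesselheim built truthful, budget-balanced mechanisms for several two-sided markets from particular prophet inequalities, and asked how far this connection reaches. We give a general reduction for markets with independent buyers and sellers who hold one item each. Let the buyers be subadditive and let the set of buyers served be subject to any downward-closed constraint. Then every $\alpha$-competitive online allocation algorithm for a fixed arrival order, truthful or not, yields an $\alpha/65$-competitive online mechanism that is dominant-strategy incentive compatible, individually rational and direct-trade strongly budget-balanced. The same holds for adversarial arrival if the ratio $\alpha$ is attainable on every subset of the items. The mechanism needs no information about the sellers. Its item prices are static and anonymous, but a buyer may have to purchase extra items along with those she wants. We obtain a constant ratio for subadditive buyers, also under a matroid or knapsack constraint. The best direct-trade guarantee we know of was $\Omega(1/\log\log m)$ for $m$ items and no constraint.

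The reduction extends to valuations with limited complementarities, and it has a converse. Take any class of monotone valuations that is closed under scaling and under renaming, deleting, merging and adding worthless items. In markets without a constraint on the buyers, the class admits a constant-factor mechanism of the above kind if and only if it admits a constant-factor prophet inequality, and if and only if it admits a constant-factor offline Bayesian mechanism with no expected deficit. All results concern existence; we do not bound running times.
\end{abstract}
\newpage

\section{Introduction}

An auctioneer who owns the items for sale can allocate them optimally to selfish buyers, for example by the VCG mechanism. Two changes to this setting make optimal welfare unattainable. In the first, buyers arrive one after another and must be served at once. Guarantees for this problem are called \emph{prophet inequalities}. In the second, the items belong to strategic sellers who must be paid with the buyers' money. This is a \emph{two-sided market}.

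A mechanism for a two-sided market should be \emph{individually rational} (IR) and \emph{dominant-strategy incentive compatible} (DSIC), and it should balance its budget. The most demanding of the usual budget conditions is \emph{direct-trade strong budget balance} (DSBB) \cite{CGKLRT20}. It requires that money moves only from the buyer of an item to the seller of that item. Myerson and Satterthwaite \cite{MS83} showed that much weaker requirements already exclude optimal welfare, so the aim is to approximate it.

Braun and Kesselheim \cite{BK21} showed that the first problem helps with the second. Starting from prophet inequalities that are proved with balanced prices, they designed mechanisms for identical items under matroid and knapsack constraints, and for heterogeneous items with XOS buyers. They motivated this work by asking whether posted prices and prophet inequalities can handle two-sided markets in general. Each of their mechanisms is tailored to the prices it starts from, and some prophet inequalities come with no item prices at all. The constant-factor prophet inequality for subadditive buyers \cite{CC23} is a prominent example.

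\subsection{From Item Prices to Menus}
\label{sec:example}

Suppose that each seller holds one item. If item $j$ has a fixed price $p_j$, we can ask its owner whether she is willing to sell at $p_j$ and then let the buyers choose among the items on offer. This is DSIC, IR and DSBB \cite{CGKLRT20,BK21}. However, item prices can be far worse than the best online algorithm.

Take $m\ge2$ items that are worthless to their sellers, and allow only one buyer to be served. There are many i.i.d.\ additive buyers. With probability $1/m$ a buyer is \emph{broad} and values every item at $1/m$. Otherwise she is \emph{narrow} and values only one uniformly random item, at $2/m$. Waiting for a broad buyer gives welfare close to $1$. Now let a buyer choose freely at item prices, which may depend on the buyer and on the past. Let $\phi$ be the fraction of items that cost at most $1/m$. A broad buyer obtains value at most $\phi$, and a narrow buyer makes a purchase with probability at least $\phi$. So the buyer is served with some probability $\rho\ge\phi/2$, and her expected value is at most $\phi/m+2\rho/m\le4\rho/m$. As only one buyer is served, the expected welfare is at most $4/m$.

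In a one-sided market we would charge an entry fee. More generally, we would charge each buyer for the harm that her purchase does to later buyers. Under DSBB the mechanism cannot keep such a surcharge. If it hands the surcharge to the sellers, their prices change, and a seller may gain by understating her value.

We show that the surcharge can be collected \emph{in items}. Some items are set aside as \emph{fillers}, all with the same small price. A buyer who owes a surcharge must buy the corresponding number of fillers along with her bundle. Buyers then face dynamic bundle prices, while every seller faces one fixed price.

\subsection{Our Results}

Unless stated otherwise, each seller holds one item, buyers have independent monotone valuations, and the set of buyers who receive items must belong to a downward-closed family. We call a valuation $v$ \emph{$(k,\delta)$-resilient} if
\begin{equation}
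\label{eq:resilient}
\frac1k\sum_{a=1}^k v(U\setminus C_a)\ \ge\ \delta\, v(U)
\qquad\text{for all $U$ and all pairwise disjoint $C_1,\dots,C_k$.}
\end{equation}
Subadditive valuations are $(2,\frac12)$-resilient. Many valuations with complements are resilient for larger $k$; see Section~\ref{sec:prelim}.

Our main result is a reduction (Theorem~\ref{thm:reduction}). For $(k,\delta)$-resilient buyers and a fixed arrival order, any $\alpha$-competitive online algorithm for the buyers alone yields an online mechanism that is DSIC, IR, DSBB and $\frac{\alpha\delta}{32k}$-competitive. For subadditive buyers the ratio is at least $\alpha/65$. The algorithm need not be truthful. The reduction also covers an adaptive adversary, provided that the ratio $\alpha$ is attainable on every subset of the items. The guarantee holds for every vector of seller values, so neither priors nor samples of the sellers are needed. For $\delta\le\frac12$, the factor $\delta/k$ is best possible up to $O(\log k)$, even for offline Bayesian mechanisms (Theorem~\ref{thm:tight}).

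To apply the reduction, we extend the argument of Correa and Cristi \cite{CC23} to resilient buyers under a matroid or knapsack constraint (Theorem~\ref{thm:prophet}). Table~\ref{tab:results} lists the resulting guarantees. To our knowledge, these include the first constant-factor DSIC and DSBB mechanisms for subadditive buyers, online or offline. We have not optimized constants. In the settings that Braun and Kesselheim treat, theirs are much better.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l||l|}
\hline
\textbf{Buyers} & \textbf{Constraint} & \textbf{Ratio} & \textbf{Previously known}\\
\hline
Subadditive & None & $1/1025$ & $\Omega(1/\log\log m)$ \cite{DKL20,BK21}\\
Subadditive & Matroid, knapsack & $\Omega(1)$ & Unit demand, identical items\\
Subadditive & Downward-closed & $\alpha/65$ & Unit demand, identical items\\
\hline
$(k,\delta)$-resilient & Matroid, knapsack & $\Omega(\delta^3/k^3)$ & \\
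$(k,\delta)$-resilient & Downward-closed & $\alpha\delta/(32k)$ & \\
\hline
\end{tabular}
\caption{Guarantees of DSIC, IR and DSBB online mechanisms with unit-supply sellers. Here $\alpha$ is the one-sided ratio assumed in Theorem~\ref{thm:reduction}. The other rows hold for adversarial arrival. For identical items see \cite{CKLT16,DFLLR21,BK21}.}
\label{tab:results}
\end{table}

Resilience turns out to be necessary both for prophet inequalities and for budget balance. This gives our second main result (Theorem~\ref{thm:equivalence}). Call a class of valuations \emph{closed} if it is closed under scaling and under renaming, deleting, merging and adding worthless items. For a closed class and markets without a constraint, the following are equivalent:
\begin{itemize}
\item there is a constant-factor prophet inequality;
\item there is a constant-factor offline mechanism that is Bayesian incentive compatible, interim IR and runs no deficit in expectation;
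\item there is a constant-factor DSIC, IR and DSBB mechanism for adversarial arrival.
\end{itemize}
Moreover, the three optimal ratios are polynomially related. In particular, the implication of \cite{BK21} can be reversed: budget-balanced mechanisms for a closed class, which may see all reports at once, imply a prophet inequality for it.

The restriction to unit supply cannot simply be dropped. A single subadditive seller with $m$ items can force a ratio of $O(1/\log m)$ (Proposition~\ref{prop:multi}).

\subsection{Our Techniques}

The surcharges come from the dynamic program of the optimal online algorithm. Paying them in fillers raises three difficulties.

First, the fillers are worth only a small part of the welfare. We therefore scale all surcharges by a factor $c\le1$ and show that a $c$-fraction of the value of the dynamic program survives. The surcharges telescope along every run, so the fillers never run out.

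Second, surcharges must be rounded to multiples of the filler price $\tau$. There may be more purchases than fillers, so the rounding errors could exceed the entire guarantee. We round down and let every other item cost at least $\tau$. Each purchase then covers its own rounding error.

Third, buyers lose access to the fillers and to the items whose sellers decline. We choose prices and fillers together so that the union of these two sets lies in one of many disjoint sets. Resilience then has to be used only once, which gives the optimal dependence on $\delta$. This choice uses samples of the sellers' values. It works for arbitrarily correlated values, so the minimax theorem removes the need for samples.

For the converse, we show that a closed class which is not resilient contains almost single-minded valuations on arbitrarily many items. These defeat online algorithms and budget-balanced mechanisms alike.

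\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:reduction} contains the reduction and its tightness. Section~\ref{sec:prophet} proves the prophet inequality for resilient buyers, and Section~\ref{sec:equivalence} the equivalence. Section~\ref{sec:conclusion} lists open problems. Sellers with several items are treated in Appendix~\ref{app:multi}.

\subsection{Related Work}

Blumrosen and Dobzinski \cite{BD14} gave a weakly budget-balanced mechanism for subadditive exchanges whose loss is logarithmic in the size of the largest endowment. Colini-Baldeschi et al.\ obtained constant factors with strong budget balance for matroid double auctions \cite{CKLT16} and for XOS buyers with unit-supply sellers \cite{CGKLRT20}. The latter paper introduced DSBB, because ordinary strong budget balance can be met by giving leftover money to a bystander. Braun and Kesselheim \cite{BK21} improved these factors to $1/3$ and $1/2$ and added knapsack constraints.

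Closest to our reduction is the work of D\"utting, Fusco, Lazos, Leonardi and Reiffenh\"auser \cite{DFLLR21}. They give an offline, weakly budget-balanced $1/2$-approximation for subadditive buyers, and two reductions that start from truthful one-sided mechanisms. One handles XOS buyers and is weakly budget-balanced. The other is strongly budget-balanced and handles unit-demand buyers of identical items under downward-closed constraints. We borrow their idea of offering sampled values to the sellers as prices. The symmetry argument behind it also appears in \cite{FFGL13}.

In one-sided markets, static item prices achieve $1/2$ for XOS buyers \cite{FGL15}, $\Omega(1/d)$ for MPH-$d$ buyers \cite{DFKL17} and $\Omega(1/\log\log m)$ for subadditive buyers \cite{DKL20}. All of these carry over to unit-supply sellers by the argument of \cite{BK21}. Zhang \cite{Z20} studies approximately subadditive buyers. Correa and Cristi \cite{CC23} proved a constant factor for subadditive buyers using random scores. Efficient algorithms \cite{MNPSSS26}, the ratio $1/4$ \cite{KMRS26} and a single-sample guarantee \cite{CD26} followed. Banihashem et al.\ \cite{BHKKO24} show that online algorithms can be implemented with dynamic bundle prices. Their auctioneer keeps the payments, and our fillers remove the need for that.

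Our impossibility arguments adapt known constructions. Lemma~\ref{lem:holdout} is a quantitative form of the holdout argument of Mailath and Postlewaite \cite{MP90}. The hard online instance in Section~\ref{sec:equivalence} uses the set system of Kleinberg and Weinberg \cite{KW12}; stronger bounds for exactly single-minded buyers appear in \cite{FPT26}. Appendix~\ref{app:multi} is in the spirit of lower bounds for cost recovery \cite{FLSS13}.

\section{Preliminaries}
\label{sec:prelim}

Let $M$ be a set of $m\ge1$ items and $B$ a set of $n$ buyers. Item $j$ belongs to seller $j$, who values it at $s_j\ge0$. For a vector $p$ indexed by items we write $p(S)=\sum_{j\in S}p_j$. Buyer $i$ has a monotone valuation $v_i\colon2^M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. The $v_i$ are drawn independently from known distributions with $\E[v_i(M)]<\infty$.

An allocation gives disjoint bundles $X_i$ to the buyers. It is feasible if $\{i:X_i\ne\emptyset\}\in\I$, where $\I\subseteq2^B$ is a given nonempty downward-closed family. If $\I=2^B$, the market is \emph{unconstrained}. The welfare of an allocation is $\sum_iv_i(X_i)$ plus the values $s_j$ of the unsold items. Let $\OPT(s)$ be the optimal welfare, in expectation over the buyers' valuations.

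The \emph{one-sided market on $G\subseteq M$} has the same buyers and the same constraint, but only the items in $G$ and no sellers. Let $W(G)$ be its expected optimal welfare. Then
\begin{equation}
\label{eq:opt}
\OPT(s)\le W(M)+s(M).
\end{equation}

\subsection*{Online arrival}

An online algorithm learns $v_i$ when buyer $i$ arrives and must then fix $X_i$. It is $\alpha$-competitive on $G$ if its expected welfare in the one-sided market on $G$ is at least $\alpha W(G)$, where $\alpha\in(0,1]$. We consider two arrival models. A \emph{fixed order} is known in advance. In \emph{adversarial order}, an adversary picks each next buyer. The adversary knows everything that has happened so far, but not the valuations of the buyers still to come.

\subsection*{Mechanisms and their properties}

Utilities are quasi-linear. A mechanism is DSIC if truthful behavior is optimal for each agent whatever the others do. It is IR if a truthful agent is never worse off than without trade. It is DSBB if its outcome consists of bilateral trades, at most one per item, in each of which an item passes from its seller to a buyer and that seller receives exactly what the buyer pays for it. Our mechanisms have these properties for every outcome of their random choices. An \emph{online} mechanism approaches the sellers first, and then fixes the bundle and payment of each buyer when she arrives.

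A mechanism has \emph{ratio} $\beta$, or is $\beta$-competitive, if its expected welfare is at least $\beta$ times the expected optimum. We prove our guarantees for every fixed $s$. They therefore hold for every joint distribution of seller values that is independent of the buyers.

Our impossibility results apply to a much larger family. Suppose that the sellers' values are also independent with known distributions. A \emph{Bayesian mechanism} is an offline, possibly randomized mechanism that may depend on all distributions and satisfies three conditions. Truth-telling is a Bayes--Nash equilibrium. Every type of every agent is in expectation at least as well off as without trade. The buyers' expected payments are at least the sellers' expected receipts.

\subsection*{Resilient valuations}

In \eqref{eq:resilient} we always take an integer $k\ge2$ and $\delta\in(0,1]$, and the sets $C_a$ may be empty. A buyer is $(k,\delta)$-resilient if all her possible valuations are, and likewise for a class of valuations. The property is preserved by sums, expectations and pointwise maxima. It has the following immediate consequence:
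\begin{equation}
\label{eq:few}
\text{among any pairwise disjoint sets $C$, at most $k-1$ satisfy $v(U\setminus C)<\delta v(U)$.}
\end{equation}

Subadditive valuations are $(2,\frac12)$-resilient because $U=(U\setminus C_1)\cup(U\setminus C_2)$. A single-minded valuation for at most $d$ items is $(2d,\frac12)$-resilient because its bundle meets at most $d$ of the sets. So are maxima of sums of such valuations, which form the class MPH-$d$ \cite{FFIILS15}. By \eqref{eq:few}, the minimum of $d$ subadditive functions is $(2d,\frac14)$-resilient. This last example describes a buyer who needs $d$ complementary inputs, each of which can be assembled from substitutes.

\section{Combinatorial Double Auctions with Strong Budget-Balance and Online Arrival}
\label{sec:reduction}

In this section the buyers are $(k,\delta)$-resilient and $\I$ is any downward-closed family. We assume one of the following.
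\begin{itemize}
\item[(F)] The order is fixed, and some online algorithm is $\alpha$-competitive on $M$.
\item[(A)] The order is adversarial, and for every $G\subseteq M$ some online algorithm is $\alpha$-competitive on $G$.
\end{itemize}
If $W(M)=0$, it is optimal not to trade. So let $W(M)>0$.

\subsection*{The Mechanism}

The mechanism takes a number $\tau>0$, a set $F\subseteq M$ of fillers, and prices $p$ with $p_j=\tau$ for $j\in F$ and $p_j\ge\tau$ for $j\notin F$. We choose them in the next subsection.

A \emph{state} $\omega=(R,A)$ records the set $R$ of available items other than fillers and the set $A\in\I$ of buyers served. A bundle $S$ is \emph{admissible} for buyer $i$ in state $\omega$ if $S=\emptyset$, or if $S\subseteq R$ and $A\cup\{i\}\in\I$. The next state $\omega^{i,S}$ is $\omega$ if $S=\emptyset$ and $(R\setminus S,A\cup\{i\})$ otherwise. For a nonempty set $N$ of buyers still to come, let $\nxt(N)$ contain only the first buyer of $N$ under (F), and let $\nxt(N)=N$ under (A). Write $N-i$ for $N\setminus\{i\}$. Define $V_p(\emptyset,\omega)=0$ and
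\begin{equation}
\label{eq:dp}
V_p(N,\omega)=\min_{i\in\nxt(N)}\E_{v_i}\Big[\max_{S\text{ admissible}}\big(v_i(S)-p(S)+V_p(N-i,\omega^{i,S})\big)\Big].
\end{equation}
We write $V_0$ for the same function with all prices zero. By backward induction, no online algorithm guarantees more than $V_0(B,(G,\emptyset))$ on $G$. Under (A) this holds because the adversary can always send a buyer who attains the minimum.

The mechanism is Algorithm~\ref{alg:main}. The quantity $\pi(S)$ is the harm that selling $S$ does to the later buyers, and $t(S)$ is the number of fillers charged for it.

\begin{algorithm}[ht]
\SetAlgoNoLine
\DontPrintSemicolon
Ask each seller $j$ whether she is willing to sell at $p_j$, that is, whether $s_j\le p_j$\;
$G\leftarrow$ willing sellers outside $F$; \quad $F'\leftarrow$ willing sellers in $F$\;
$N\leftarrow B$; \quad $\omega\leftarrow(G,\emptyset)$; \quad $V^*\leftarrow V_p(B,\omega)$\;
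$c\leftarrow\min\{1,\ \tau(|F'|+1)/V^*\}$, with $c=1$ if $V^*=0$\;
\For{\textnormal{each arriving buyer $i$}}{
  \For{\textnormal{each bundle $S$ that is admissible for $i$ in state $\omega$}}{
    $\pi(S)\leftarrow V_p(N-i,\omega)-V_p(N-i,\omega^{i,S})$\;
    $t(S)\leftarrow\max\{0,\ \lceil c\,\pi(S)/\tau\rceil-1\}$\;
    $S^+\leftarrow S$ together with the first $t(S)$ unsold items of $F'$\;
  }
  Buyer $i$ picks an admissible $S_i$ that maximizes $v_i(S_i^+)-p(S_i^+)$\;
  She receives $X_i=S_i^+$ and pays $p_j$ to each seller $j\in X_i$\;
  $N\leftarrow N-i$; \quad $\omega\leftarrow\omega^{i,S_i}$\;
}
All unsold items stay with their sellers\;
\caption{Posted Prices with Fillers}
\label{alg:main}
\end{algorithm}

\begin{lemma}
\label{lem:dp}
The function $V_p$ has the following properties.
\begin{enumerate}
\item[(a)] $0\le V_p(N,(R',A'))\le V_p(N,(R,A))$ whenever $R'\subseteq R$ and $A'\supseteq A$.
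\item[(b)] $V_p(N-i,\omega)\le V_p(N,\omega)$ for every $i\in\nxt(N)$.
\item[(c)] $V_p(N,(R,A))\ge V_0(N,(R,A))-p(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|N|$. For (a), the empty bundle gives non-negativity. Since $\I$ is downward-closed, a bundle admissible in $(R',A')$ is admissible in $(R,A)$, and the two next states are related in the same way.

For (b), let $i'$ attain the minimum in \eqref{eq:dp}. If $i'=i$, take $S=\emptyset$. Otherwise we are in case (A), and $V_p(N-i',\cdot)\ge V_p(N-i'-i,\cdot)$ by induction. Substituting this into \eqref{eq:dp} gives the term for $i'$ in the minimum that defines $V_p(N-i,\omega)$.

For (c), substitute the induction hypothesis into \eqref{eq:dp} and use $p(S)+p(R\setminus S)=p(R)$.
\end{proof}

\subsection*{The Pricing}

The given prophet inequality enters only through the following function.

\begin{lemma}
\label{lem:g}
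There is a monotone $(k,\delta)$-resilient function $g$ with $g(M)\ge\alpha W(M)$ and $V_0(B,(G,\emptyset))\ge g(G)$ for all $G\subseteq M$.
\end{lemma}

\begin{proof}
Under (F), let $(Y_i)$ be the allocation of the given algorithm and put $g(G)=\E[\sum_iv_i(Y_i\cap G)]$. Applying \eqref{eq:resilient} to $v_i$ and $Y_i\cap U$ shows that $g$ is resilient. Simulating the algorithm on $M$ and handing out only $Y_i\cap G$ is a feasible online algorithm on $G$ with expected welfare $g(G)$.

Under (A), put $g(G)=\alpha W(G)$. Applying \eqref{eq:resilient} to the bundles of an optimal allocation of $U$ shows that $g$ is resilient. The remaining claims hold by assumption.
\end{proof}

Set
\[
\Gamma=\delta\,g(M),\qquad K=4(k-1),\qquad\tau=\frac{\Gamma}{2m},\qquad\sigma=\frac{\Gamma}{8K}.
\]
We obtain $(F,p)$ from a finite zero-sum game. The designer picks a set $F$ and prices $p_j\in\{\tau,2\tau,\dots\}$ with $p_j=\tau$ on $F$ and $p(M)\le\frac34\Gamma$. The opponent picks values $z_j\in\{0,\tau,2\tau,\dots\}$ with $z(M)\le\sigma$. The designer's payoff is
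\[
\Phi(F,p,z)=\min\Big\{1,\frac{K(|F|+1)}{m}\Big\}\cdot\one\Big[g\big(\{j\notin F:z_j<p_j\}\big)\ge\Gamma\Big].
\]
The first factor measures the supply of fillers. The second says that the other items on offer are valuable enough. Our mechanism draws $(F,p)$ from an optimal mixed strategy of the designer.

\begin{lemma}
\label{lem:game}
This strategy satisfies $\E[\Phi(F,p,z)]\ge\frac14$ for every strategy $z$ of the opponent.
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to achieve $\frac14$ against each fixed distribution $\mu$ of $z$. Partition $M$ into sets $P_1,\dots,P_K$, each of size at least $\lfloor m/K\rfloor$. Draw $y^1,\dots,y^K,z^1,\dots,z^K$ independently from $\mu$. Write $y_j=\max_ay^a_j$ and $z_j^{-a}=\max_{a'\ne a}z_j^{a'}$. For $a=1,\dots,K$ define
\[
F_a=\{j\in P_a:y_j\ge z_j^{-a}\},\qquad
p^a_j=\begin{cases}\tau&\text{if }j\in F_a,\\ \tau+\max\{y_j,z_j^{-a}\}&\text{otherwise.}\end{cases}
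\]
We have $p^a(M)\le m\tau+2K\sigma=\frac34\Gamma$, and $(F_a,p^a)$ is independent of $z^a$. So $(F_a,p^a)$ is a mixed strategy whose payoff against $\mu$ is $\E[\Phi(F_a,p^a,z^a)]$. We show that the average of these payoffs over $a$ is at least $\frac14$.

Consider the sets
\[
H=\{j:y_j\ge\max_az^a_j\},\qquad T_a=\{j:z^a_j>\max\{y_j,z_j^{-a}\}\},\qquad C_a=(H\cap P_a)\cup T_a.
\]
The sets $H,T_1,\dots,T_K$ are pairwise disjoint, and hence so are $C_1,\dots,C_K$. Clearly $H\cap P_a\subseteq F_a$. If $j\in F_a\setminus H$, then $z_j^a>y_j\ge z_j^{-a}$ and so $j\in T_a$. Thus $F_a\subseteq C_a$. It follows that every $j\notin C_a$ lies outside $F_a$ and satisfies $z^a_j<p^a_j$. The indicator in $\Phi(F_a,p^a,z^a)$ therefore equals $1$ whenever $g(M\setminus C_a)\ge\Gamma$. By \eqref{eq:few}, this fails for at most $k-1=K/4$ indices $a$.

Let $\psi_a\in[0,1]$ be the first factor of $\Phi(F_a,p^a,z^a)$. If $P_a=\emptyset$, then $m<K$ and $\psi_a=1$. Otherwise let $\rho=|H\cap P_a|/|P_a|$. Then
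\[
|F_a|+1\ge\rho\,(|P_a|+1)\ge\rho\,m/K,
\]
so $\psi_a\ge\rho$. Since $y_j$ and $\max_az^a_j$ are i.i.d., each item lies in $H$ with probability at least $\frac12$. Hence $\E[\psi_a]\ge\frac12$ in both cases, and
\[
\frac1K\sum_{a=1}^K\E[\Phi(F_a,p^a,z^a)]\ge\frac1K\sum_{a=1}^K\E[\psi_a]-\frac14\ge\frac14.\qedhere
\]
\end{proof}

\subsection*{Feasibility Considerations}

By Lemma~\ref{lem:dp}(a) we have $\pi(S)\ge0$, and therefore
\begin{equation}
\label{eq:round}
\tau\,t(S)\le c\,\pi(S)\le\tau\,(t(S)+1).
\end{equation}
Moreover $\pi(\emptyset)=t(\emptyset)=0$. So a buyer receives fillers only together with a nonempty admissible bundle, and the set of buyers served stays in $\I$.

We also need enough fillers for every bundle on the menu. Let $f$ be the current number of unsold items in $F'$. We claim that before each arrival
\begin{equation}
\label{eq:invariant}
c\,V_p(N,\omega)\le\tau(f+1).
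\end{equation}
Initially this holds by the choice of $c$. Suppose that it holds when buyer $i$ arrives. By Lemma~\ref{lem:dp}(a) and (b), every admissible $S$ satisfies $c\,\pi(S)\le c\,V_p(N-i,\omega)\le\tau(f+1)$. Hence $t(S)\le f$, as required. After her purchase, \eqref{eq:round} gives
\[
c\,V_p(N-i,\omega^{i,S_i})=c\,V_p(N-i,\omega)-c\,\pi(S_i)\le\tau\,(f-t(S_i)+1),
\]
which is \eqref{eq:invariant} for the next arrival. This argument does not assume that any agent is truthful.

\subsection*{Properties of Our Mechanism}

\begin{theorem}
\label{thm:reduction}
Consider unit-supply sellers, independent $(k,\delta)$-resilient buyers and a downward-closed constraint on the set of buyers served. Assume \textnormal{(F)} or \textnormal{(A)}. Then the mechanism above is DSIC, IR and DSBB. For every vector $s$ of seller values, its expected welfare in the same arrival model is at least
\[
\frac{\alpha\delta}{\alpha\delta+32(k-1)}\cdot\OPT(s)\ \ge\ \frac{\alpha\delta}{32k}\cdot\OPT(s).
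\]
For subadditive buyers it is at least $\frac{\alpha}{65}\OPT(s)$.
\end{theorem}

The proof uses two lemmas, which hold for every fixed choice of $(F,p)$.

\begin{lemma}
\label{lem:ic}
Algorithm~\ref{alg:main} is DSBB, DSIC and IR. With truthful agents, its welfare is always at least $s(M)$.
\end{lemma}

\begin{proof}
Each item is traded at most once, and its buyer pays $p_j$ to its seller. This is DSBB.

A seller answers one question, at a price that she cannot influence. If she declines, her utility is $s_j$. If she agrees, it is $p_j$ or $s_j$. So agreeing exactly when $s_j\le p_j$ is dominant and gives her at least $s_j$. A buyer chooses once, from a menu that she cannot influence and that contains the empty bundle at price zero. So choosing her favorite entry is dominant and gives her non-negative utility.

Finally, $v_i(X_i)\ge p(X_i)\ge s(X_i)$ for every buyer, so trade never lowers the welfare.
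\end{proof}

\begin{lemma}
\label{lem:welfare}
For every $s$, the expected welfare of Algorithm~\ref{alg:main} is at least
\[
\min\big\{g(G)-p(G),\ \tau(|F|+1)\big\}.
\]
\end{lemma}

\begin{proof}
Condition on the history up to an arrival, including the identity $i$ of the arriving buyer. Let $N$ and $\omega$ have their current values. As in \cite{BK21}, we split $v_i(X_i)$ into the base value $p(X_i)$ and the surplus $v_i(X_i)-p(X_i)$.

\medskip\noindent\textbf{Base Value:} If $S_i\ne\emptyset$, then $p(S_i)\ge\tau$, and \eqref{eq:round} gives
\[
p(X_i)=p(S_i)+\tau\,t(S_i)\ge c\,\pi(S_i).
\]
If $S_i=\emptyset$, both sides are zero.

\medskip\noindent\textbf{Surplus:} Let $S$ be an admissible bundle that maximizes $v_i(S)-p(S)-\pi(S)$, and let $u_i\ge0$ be the maximum. Then $v_i(S)-p(S)\ge\pi(S)\ge0$. The buyer could have picked $S$. By monotonicity and \eqref{eq:round}, her surplus is at least
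\[
v_i(S)-p(S)-c\,\pi(S)=c\,u_i+(1-c)\big(v_i(S)-p(S)\big)\ge c\,u_i.
\]
Since $v_i$ is independent of the history and $i\in\nxt(N)$, equation \eqref{eq:dp} gives
\[
\E[u_i]\ge V_p(N,\omega)-V_p(N-i,\omega).
\]

\medskip\noindent\textbf{Combination:} Adding the two bounds and inserting the definition of $\pi$, we obtain
\[
\E[v_i(X_i)]\ge c\,\Big(V_p(N,\omega)-\E\big[V_p(N-i,\omega^{i,S_i})\big]\Big).
\]
Take expectations over the history and sum over the $n$ arrivals. The sum telescopes, so the buyers' expected value is at least $cV^*=\min\{V^*,\tau(|F'|+1)\}$. Each seller in $F\setminus F'$ keeps an item that she values above $\tau$. The expected welfare is therefore at least $\min\{V^*,\tau(|F|+1)\}$. Finally, $V^*\ge g(G)-p(G)$ by Lemma~\ref{lem:dp}(c) and Lemma~\ref{lem:g}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $s$. We first show that the expected welfare is at least $\sigma$. If $s(M)>\sigma$, this follows from Lemma~\ref{lem:ic}. Otherwise $z_j=\tau\lfloor s_j/\tau\rfloor$ defines a strategy of the opponent. Both $z_j$ and $p_j$ are multiples of $\tau$, so $z_j<p_j$ implies $s_j<p_j$. Hence $G\supseteq\{j\notin F:z_j<p_j\}$. Whenever the indicator in $\Phi(F,p,z)$ equals $1$, we thus have
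\[
g(G)-p(G)\ge\frac\Gamma4\ge\frac{\Gamma}{2K}
\qquad\text{and}\qquad
\tau(|F|+1)=\frac{\Gamma}{2K}\cdot\frac{K(|F|+1)}{m}.
\]
By Lemma~\ref{lem:welfare} and non-negativity, the expected welfare given $(F,p)$ is at least $\frac{\Gamma}{2K}\Phi(F,p,z)$. By Lemma~\ref{lem:game}, the expected welfare is at least $\frac{\Gamma}{8K}=\sigma$.

So the expected welfare is at least $s(M)$ and at least $\sigma\ge\frac{\alpha\delta}{32(k-1)}W(M)$. The ratio now follows from \eqref{eq:opt}. For subadditive buyers, take $k=2$ and $\delta=\frac12$.
\end{proof}

\subsection*{Upper bound on the Approximation Guarantee}

A seller with a low value can always pretend to have a high one. Buying from all members of a large group can therefore cost far more than their items are worth to them.

\begin{lemma}
\label{lem:holdout}
Let $D$ be a set of $d\ge27$ sellers and let $\lambda>0$. Suppose that each of them independently has value $4\lambda/d$ with probability $q=8\ln d/d$, and value $0$ otherwise. Their expected total value is $32\lambda\ln d/d$. If a Bayesian mechanism sells all items of $D$ with probability $x$, then these sellers receive at least $2\lambda(x-1/d)$ in expectation.
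\end{lemma}

\begin{proof}
Note that $q<1$. Let $h=4\lambda/d$, and call a seller high if her value is $h$. Let $x_j$ be the probability that item $j$ is sold, given that its seller is high. By individual rationality, a high seller $j$ receives at least $hx_j$ in expectation. With value $0$ she cares only about money and could report $h$, so she again receives at least $hx_j$.

Let $Y$ be the number of high sellers in $D$. Then $\E[Y]=qd=8\ln d$, and $\Prob[Y<qd/2]\le e^{-qd/8}=1/d$ by a Chernoff bound. The expected receipts are at least
\[
\frac hq\sum_{j\in D}\Prob[j\text{ is high and sold}]\ \ge\ \frac hq\,\E\big[Y\cdot\one[\text{all of $D$ is sold}]\big]\ \ge\ \frac hq\cdot\frac{qd}2\Big(x-\frac1d\Big).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:tight}
For all $k\ge2$ and $\delta\le\frac12$, there is an unconstrained market with independent unit-supply sellers and one $(k,\delta)$-resilient buyer, so that $\alpha=1$, in which every Bayesian mechanism has ratio $O(\delta\log k/k)$.
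\end{theorem}

\begin{proof}
Let $M$ be the disjoint union of $D$ and $D'$, where $|D|=d=\lfloor k/2\rfloor$ and $|D'|=d'$ is large. The buyer's valuation is known. It is $1$ on $M$, it is $2\delta$ on all other supersets of $D$, and it is $0$ elsewhere. Among $k$ disjoint sets at least half miss $D$, so this valuation is $(k,\delta)$-resilient. The optimal welfare is at least $1$.

Suppose that $d\ge27$. Draw the sellers' values as in Lemma~\ref{lem:holdout}, with $\lambda=2\delta$ on $D$ and $\lambda=1$ on $D'$. Let $x$ and $x'$ be the probabilities that all of $D$ and all of $D'$ are sold, respectively. The buyer's expected value is at most $y=2\delta x+x'$, and it must cover the sellers' receipts. Hence $y\ge2y-4\delta/d-2/d'$, that is, $y\le4\delta/d+2/d'$. Adding the sellers' values, the expected welfare is at most
\[
\delta\cdot\frac{4+64\ln d}{d}+\frac{2+32\ln d'}{d'}.
\]
For large $d'$ this is $O(\delta\log k/k)$.

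If $d<27$, give the sellers in $D$ value $0$ instead. Then $2\delta+x'\ge2(x'-1/d')$, so the buyer's expected value is at most $4\delta+2/d'$. For large $d'$ the expected welfare is $O(\delta)$, which suffices because $k$ is bounded.
\end{proof}

\section{Matroid and Knapsack Double Auctions with Resilient Buyers}
\label{sec:prophet}

We now supply the prophet inequality that Theorem~\ref{thm:reduction} needs. We follow the random-score method of Correa and Cristi \cite{CC23}, with $k$ independent copies of the market where they use two. The constraint is handled by online contention resolution.

Call $\I$ \emph{$(\theta,\gamma)$-selectable} if the following holds for every vector $x$ in $\theta$ times the convex hull of the indicator vectors of $\I$. Let each buyer $i$ be active independently with probability $x_i$. Then there is a random nonempty downward-closed family $\J\subseteq\I$, independent of the active set, such that for every $i$ with $x_i>0$ the event
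\[
\mathcal E_i:\qquad J\cup\{i\}\in\J\text{ for every }J\in\J\text{ that consists of active buyers other than }i
\]
has probability at least $\gamma$. The family $2^B$ is $(1,1)$-selectable. The greedy schemes of Feldman, Svensson and Zenklusen \cite{FSZ16} show that matroids are $(\frac12,\frac12)$-selectable and that knapsack constraints are $(\frac14,\frac13)$-selectable.

\subsection*{The Scores}

Let $\I$ be $(\theta,\gamma)$-selectable and assume $W=W(M)>0$. Fix a small $\eta>0$. For each buyer $i$, draw fresh valuations for all other buyers. Let $O_i$ be her bundle in the optimal allocation for these valuations and $v_i$, under a fixed tie-breaking rule. The pairs $(v_i,O_i)$ are independent, and
\[
\sum_i\E[v_i(O_i)]=W,\qquad\sum_i\Prob[j\in O_i]\le1\quad\text{for all }j.
\]
Buyer $i$ is \emph{active} if $O_i\ne\emptyset$, $v_i(M)\le L$, and an independent coin with bias $\theta$ shows heads. We take $L$ so large that $\sum_i\E[v_i(O_i)\one[i\text{ active}]]\ge\theta W-\eta$. The probabilities of being active lie in $\theta$ times the convex hull of $\I$, so a family $\J$ as above exists.

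Let $\varepsilon=\eta/m$. A \emph{score} is a vector in the finite grid $\Lambda=\{0,\varepsilon,\dots,\lceil L/\varepsilon\rceil\varepsilon\}^M$. Maxima of vectors are taken coordinatewise. Let $\mu=(\mu_i)_{i\in B}$ be a tuple of distributions on $\Lambda$, and let $Z$ be the maximum of independent scores, one from each $\mu_i$. Take independent copies $Z^1,\dots,Z^k$ of $Z$ and put $P=\max\{Z^2,\dots,Z^k\}$. For a vector $b$ and a valuation $v$ define
\[
\win(b)=\{j:b_j>P_j\ge Z^1_j\},\qquad u_\mu(v,b)=\E[v(\win(b))]-b(M).
\]
An inactive buyer gets the score $b_i=0$. An active buyer gets the score $b_i=b\in\Lambda$ with probability proportional to $\exp(u_\mu(v_i,b)/\eta')$, where $\eta'=\eta/(n\ln|\Lambda|)$. Since the entropy of this distribution is at most $\ln|\Lambda|$, her expected payoff is within $\eta/n$ of $\max_{b\in\Lambda}u_\mu(v_i,b)$.

The function $u_\mu(v,b)$ is a polynomial in $\mu$. By dominated convergence, the distributions of $b_1,\dots,b_n$ depend continuously on $\mu$. By Brouwer's theorem we can fix $\mu$ such that $b_i$ has distribution $\mu_i$ for every $i$.

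\subsection*{The Algorithm}

Draw $P$ and $\J$, independently of each other and of the buyers, and start with $J=\emptyset$. When buyer $i$ arrives, determine whether she is active and draw her score. If she is active and $J\cup\{i\}\in\J$, add her to $J$ and give her all remaining items $j$ with $b_{ij}>P_j$. The buyers served form a subset of $J\in\I$, so the allocation is feasible.

\subsection*{Properties of Our Algorithm}

\begin{theorem}
\label{thm:prophet}
For independent $(k,\delta)$-resilient buyers, a $(\theta,\gamma)$-selectable constraint and sufficiently small $\eta$, the algorithm is $\theta\gamma\delta^2/k^2$-competitive in adversarial order.
\end{theorem}

Let $\Val=\sum_i\E[v_i(\win(b_i))]$, where $Z^1,\dots,Z^k$ are independent of the buyers. The theorem is the combination of the next two lemmas.

\begin{lemma}
The expected welfare of the algorithm is at least $\gamma\cdot\Val$.
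\end{lemma}

\begin{proof}
Draw all valuations and scores in advance. In every order, buyer $i$ obtains value at least
\[
v_i\big(\{j:b_{ij}>P_j\ge\max_{i'\ne i}b_{i'j}\}\big)\cdot\one[\mathcal E_i].
\]
Indeed, no other buyer takes any of these items, and the set is empty if $i$ is inactive.

For $i'\ne i$ we may generate $b_{i'}$ as $\chi_{i'}\hat b_{i'}$. Here $\chi_{i'}$ indicates that $i'$ is active, and $\hat b_{i'}$ is an independent draw of her score conditioned on being active. Condition on $v_i$, $b_i$, $P$, $\J$ and all $\hat b_{i'}$. Both factors above are non-increasing functions of the independent bits $\chi_{i'}$. By Harris' inequality \cite{H60}, the conditional expectation of their product is at least the product of their conditional expectations. The second of these depends only on $\J$, and the first is independent of $\J$. So the expected value of buyer $i$ is at least $\gamma$ times the expectation of the first factor.

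Adding an independent draw from $\mu_i$ to the maximum over $i'\ne i$ can only shrink the set, and it turns this maximum into a copy of $Z$. Hence the first factor has expectation at least $\E[v_i(\win(b_i))]$.
\end{proof}

\begin{lemma}
For sufficiently small $\eta$ we have $\Val\ge\theta\delta^2W/k^2$.
\end{lemma}

\begin{proof}
Fix a $(k,\delta)$-resilient valuation $v$ with $v(M)\le L$ and a set $O$. We claim that
\begin{equation}
\label{eq:deviation}
\max_{b\in\Lambda}u_\mu(v,b)\ge\delta^2v(O)-\sum_{j\in O}\big(\varepsilon+k(k-1)\E[Z_j]\big).
\end{equation}
Let $Q^1=\max\{Z^1,\dots,Z^k\}$, and let $Q^2,\dots,Q^k$ be fresh independent copies of $Q^1$. Put $b_j=\varepsilon+\max_{a\ge2}Q^a_j$ for $j\in O$ and $b_j=0$ otherwise. Then $\E[b(M)]$ is at most the sum in \eqref{eq:deviation}.

Let $C_a$ be the set of items on which $Q^a$ is the unique maximum of $Q^1,\dots,Q^k$. These sets are disjoint and identically distributed. So $U=O\setminus C_1$ satisfies $\E[v(U)]\ge\delta v(O)$ by \eqref{eq:resilient}. Also $b_j>Q^1_j\ge P_j$ for all $j\in U$.

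Likewise, let $T_a$ be the set of items on which $Z^a$ is the unique maximum of $Z^1,\dots,Z^k$. Permuting $Z^1,\dots,Z^k$ does not change $U$, so the pairs $(U,T_a)$ are identically distributed. Since $\win(b)\supseteq U\setminus T_1$, a second use of \eqref{eq:resilient} gives $\E[v(\win(b))]\ge\delta^2v(O)$.

The vector $b$ is independent of $Z^1,\dots,Z^k$. So some realization of $b$ has payoff at least the right-hand side of \eqref{eq:deviation}. If this realization lies outside $\Lambda$, then $b(M)>L$, its payoff is negative, and the zero score is better. This proves \eqref{eq:deviation}.

Let $\Cost=\sum_i\E[b_i(M)]$, and note that $\Cost\ge\E[Z(M)]$. The buyers' expected payoffs sum to $\Val-\Cost$. Comparing with the zero score gives $\Cost\le\Val+\eta$. Applying \eqref{eq:deviation} to $(v_i,O_i)$ for every active buyer gives
\[
\Val-\Cost\ge\delta^2(\theta W-\eta)-m\varepsilon-k(k-1)\Cost-\eta.
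\]
Together these imply $k(k-1)\Val\ge\theta\delta^2W-(k^2+2)\eta$. As $k(k-1)<k^2$, the lemma follows.
\end{proof}

Theorem~\ref{thm:prophet} applies to the one-sided market on every $G\subseteq M$. So assumption (A) holds, and Theorem~\ref{thm:reduction} gives the following.

\begin{corollary}
\label{cor:main}
Consider unit-supply sellers and independent $(k,\delta)$-resilient buyers under a matroid constraint, a knapsack constraint or no constraint. There is a DSIC, IR and DSBB mechanism that is $\Omega(\delta^3/k^3)$-competitive in adversarial order. For subadditive buyers the ratio is an absolute constant, and without a constraint it is at least $1/1025$.
\end{corollary}

\section{Prophet Inequalities via Two-Sided Markets}
\label{sec:equivalence}

A \emph{class} $\V$ is a collection of monotone normalized valuations, each on some finite set of items. Let $v$ be a valuation on $M$, and let $(L_j)_{j\in M'}$ be finitely many pairwise disjoint, possibly empty subsets of $M$. The valuation
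\[
v'(S)=v\Big(\bigcup_{j\in S}L_j\Big),\qquad S\subseteq M',
\]
is a \emph{minor} of $v$. Minors arise by renaming, deleting and merging items and by adding worthless ones. The class $\V$ is \emph{closed} if it contains all non-negative multiples of all minors of its members. The additive, unit-demand, submodular, XOS, subadditive and MPH-$d$ valuations each form a closed class.

\begin{theorem}
\label{thm:equivalence}
Let $\V$ be a closed class. Consider all unconstrained markets with independent buyers whose valuations lie in $\V$ and, in the two-sided case, independent unit-supply sellers. The following are equivalent, where the constants may depend only on $\V$.
\begin{enumerate}
\item[(i)] For every fixed order, the one-sided markets admit online algorithms with a constant ratio.
\item[(ii)] The two-sided markets admit Bayesian mechanisms with a constant ratio.
\item[(iii)] The two-sided markets admit DSIC, IR and DSBB online mechanisms with a constant ratio in adversarial order.
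\item[(iv)] The class $\V$ is $(k,\delta)$-resilient for some $k$ and some $\delta>0$.
\end{enumerate}
Moreover, a ratio $\beta$ in any one of \textnormal{(i)--(iii)} implies a ratio $\Omega(\beta^{15})$ in the other two. A ratio $\beta$ in \textnormal{(ii)} implies a prophet inequality with ratio $\Omega(\beta^4/\log^4(2/\beta))$ in adversarial order.
\end{theorem}

We first identify the only obstruction to resilience.

\begin{lemma}
\label{lem:minor}
Let $d\ge1$ and $\epsilon\in(0,1]$. If a closed class is not $(2d,\epsilon/2)$-resilient, then it contains a valuation $w$ on $d$ items that has value $1$ on the full set and value at most $\epsilon$ on every proper subset.
\end{lemma}

\begin{proof}
Take $v$, $U$ and $C_1,\dots,C_{2d}$ that violate \eqref{eq:resilient}. Then $v(U)>0$, and fewer than $d$ indices satisfy $v(U\setminus C_a)\ge\epsilon v(U)$. After renumbering, $v(U\setminus C_a)<\epsilon v(U)$ for $a=1,\dots,d$. Put $L_a=U\cap C_a$ for $a<d$, and let $L_d\supseteq U\cap C_d$ be the rest of $U$. Let $w$ be the corresponding minor divided by $v(U)$. A set that omits item $a$ has value at most $v(U\setminus C_a)/v(U)<\epsilon$.
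\end{proof}

\begin{lemma}
\label{lem:twosided}
If \textnormal{(ii)} holds with ratio $\beta$, then $\V$ is $(2d,\frac1{2d})$-resilient for some $d=O(\log(2/\beta)/\beta)$.
\end{lemma}

\begin{proof}
Let $d\ge27$ be the smallest integer with $(4+32\ln d)/d<\beta$, and suppose that the claim fails for this $d$. Lemma~\ref{lem:minor} with $\epsilon=1/d$ gives a valuation $w$. Take one buyer who always has valuation $w$, and $d$ sellers as in Lemma~\ref{lem:holdout} with $\lambda=1$. The optimal welfare is at least $1$.

Suppose that a Bayesian mechanism sells all items with probability $x$. The buyer's expected value is at most $x+1/d$, and it must cover receipts of at least $2(x-1/d)$. So $x\le3/d$. The expected welfare is then at most $(4+32\ln d)/d<\beta$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:online}
If \textnormal{(i)} holds with ratio $\beta$, then $\V$ is $(2\ell^2,\frac1{2\ell^3})$-resilient for some $\ell\le12/\beta$.
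\end{lemma}

\begin{proof}
Choose a prime $\ell$ with $6/\beta<\ell\le12/\beta$, and suppose that the claim fails for this $\ell$. Lemma~\ref{lem:minor} with $d=\ell^2$ and $\epsilon=\ell^{-3}$ gives a valuation $w$. We place copies of $w$ on the set system of \cite{KW12}.

The items are the $\ell^3$ triples in $\{1,\dots,\ell\}\times\mathbb F_\ell\times\mathbb F_\ell$. For each $x\in\mathbb F_\ell^{\,\ell}$ and $a\in\mathbb F_\ell$ there is a buyer with the target set
\[
T_{x,a}=\{(r,y,a+yx_r):1\le r\le\ell,\ y\in\mathbb F_\ell\}.
\]
Buyers with the same $x$ form a group. Target sets within a group are disjoint. Target sets from different groups intersect, because $a+yx_r=a'+yx'_r$ has a solution $y$ whenever $x_r\ne x'_r$. Independently with probability $1/\ell$, a buyer is \emph{interested} and has a copy of $w$ on her target set. Otherwise her valuation is zero. All these valuations lie in $\V$.

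With probability $1-(1-\ell^{-\ell})^{\ell^\ell}\ge\frac12$, all buyers of some group are interested. So $W(M)\ge\ell/2$.

Now consider any online algorithm and any order. At most $\ell^3$ buyers receive items. So the buyers who do not receive their whole target set have total value at most $1$. Once some interested buyer has received her whole target set, only later buyers of her group can receive theirs. In expectation, fewer than one of these is interested. The expected welfare is thus at most $3$, and the ratio is at most $6/\ell<\beta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Statement (iii) implies (ii) with the same ratio. By Lemma~\ref{lem:twosided}, a ratio $\beta$ in (ii) implies (iv) with $\delta/k=\Omega(\beta^2/\log^2(2/\beta))$. By Lemma~\ref{lem:online}, a ratio $\beta$ in (i) implies (iv) with $\delta/k=\Omega(\beta^5)$. Conversely, (iv) implies (i) with ratio $(\delta/k)^2$, even in adversarial order, by Theorem~\ref{thm:prophet}. It implies (iii) with ratio $\Omega((\delta/k)^3)$ by Corollary~\ref{cor:main}.
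\end{proof}

For the classes in Theorem~\ref{thm:equivalence}, the sellers' incentives and budget balance cost an online mechanism only a constant factor, however hard the constraint on the buyers is.

\begin{corollary}
Let $\V$ be a closed class that satisfies the conditions of Theorem~\ref{thm:equivalence}. Fix a downward-closed family $\I$, and either a fixed order or adversarial order. Over all markets with constraint $\I$, independent buyers from $\V$ and unit-supply sellers, the best ratio of DSIC, IR and DSBB online mechanisms equals the best one-sided competitive ratio up to a factor that depends only on $\V$.
\end{corollary}

\begin{proof}
When all sellers have value $0$, an online mechanism is an online algorithm for the one-sided market. For the other direction, restrictions to subsets of the items stay in $\V$. So (F) or (A) holds, and Theorem~\ref{thm:reduction} applies by (iv).
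\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

With unit-supply sellers, the connection found by Braun and Kesselheim does not depend on balanced prices. For resilient buyers, an arbitrary online algorithm can be turned into a DSBB mechanism. For closed classes in unconstrained markets, constant-factor prophet inequalities and constant-factor budget-balanced mechanisms exist together or not at all.

Our mechanism solves a dynamic program and a game of exponential size. Efficient prophet inequalities for subadditive buyers are now available \cite{MNPSSS26,KMRS26}, and it would be valuable to have an efficient reduction as well. The best constant for subadditive buyers and the best exponent in Theorem~\ref{thm:equivalence} are also left open.

Fillers rely on two features of the model: extra items never hurt a buyer, and the constraint restricts only who is served. We do not know which constraints on the bundles themselves permit a similar reduction.

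Finally, Appendix~\ref{app:multi} shows that resilience is not the right condition for sellers with several items. Which classes of seller valuations preserve the equivalence?

\begin{thebibliography}{99}
\small

\bibitem{BHKKO24} K.~Banihashem, M.~Hajiaghayi, D.~R.~Kowalski, P.~Krysta and J.~Olkowski. Power of posted-price mechanisms for prophet inequalities. In \emph{SODA}, 2024.

\bibitem{BD14} L.~Blumrosen and S.~Dobzinski. Reallocation mechanisms. In \emph{EC}, 2014. arXiv:1404.6786.

\bibitem{BK21} A.~Braun and T.~Kesselheim. Truthful mechanisms for two-sided markets via prophet inequalities. In \emph{EC}, 2021. arXiv:2105.15032.

\bibitem{CD26} S.~Chawla and T.~Dang. A constant-factor single-sample prophet inequality for subadditive valuations. arXiv:2611.31685, 2026.

\bibitem{CGKLRT20} R.~Colini-Baldeschi, P.~W.~Goldberg, B.~de~Keijzer, S.~Leonardi, T.~Roughgarden and S.~Turchetta. Approximately efficient two-sided combinatorial auctions. \emph{ACM Transactions on Economics and Computation}, 8(1), 2020. arXiv:1611.05342.

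\bibitem{CKLT16} R.~Colini-Baldeschi, B.~de~Keijzer, S.~Leonardi and S.~Turchetta. Approximately efficient double auctions with strong budget balance. In \emph{SODA}, 2016.

\bibitem{CC23} J.~Correa and A.~Cristi. A constant factor prophet inequality for online combinatorial auctions. In \emph{STOC}, 2023.

\bibitem{DFKL17} P.~D\"utting, M.~Feldman, T.~Kesselheim and B.~Lucier. Prophet inequalities made easy: Stochastic optimization by pricing non-stochastic inputs. In \emph{FOCS}, 2017.

\bibitem{DFLLR21} P.~D\"utting, F.~Fusco, P.~Lazos, S.~Leonardi and R.~Reiffenh\"auser. Efficient two-sided markets with limited information. In \emph{STOC}, 2021. arXiv:2003.07503.

\bibitem{DKL20} P.~D\"utting, T.~Kesselheim and B.~Lucier. An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions. In \emph{FOCS}, 2020.

\bibitem{FFIILS15} U.~Feige, M.~Feldman, N.~Immorlica, R.~Izsak, B.~Lucier and V.~Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. In \emph{AAAI}, 2015.

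\bibitem{FFGL13} M.~Feldman, H.~Fu, N.~Gravin and B.~Lucier. Simultaneous auctions are (almost) efficient. In \emph{STOC}, 2013.

\bibitem{FGL15} M.~Feldman, N.~Gravin and B.~Lucier. Combinatorial auctions via posted prices. In \emph{SODA}, 2015.

\bibitem{FSZ16} M.~Feldman, O.~Svensson and R.~Zenklusen. Online contention resolution schemes. In \emph{SODA}, 2016.

\bibitem{FPT26} D.~Fotakis, C.~Platanos and T.~Tolias. A nearly tight lower bound for matroid intersection prophet inequalities. arXiv:2609.20696, 2026.

\bibitem{FLSS13} H.~Fu, B.~Lucier, B.~Sivan and V.~Syrgkanis. Cost-recovering Bayesian algorithmic mechanism design. In \emph{EC}, 2013.

\bibitem{H60} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{KW12} R.~Kleinberg and S.~M.~Weinberg. Matroid prophet inequalities. In \emph{STOC}, 2012.

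\bibitem{KMRS26} T.~Kroll, C.~MacRury, R.~Reiffenh\"auser and S.~M.~Sundaram. An efficient 1/4-competitive prophet inequality for subadditive combinatorial allocations. arXiv:2612.11643, 2026.

\bibitem{MNPSSS26} C.~MacRury, R.~Neogi, K.~Pashkovich, S.~Singla, S.~M.~Sundaram and C.~Swamy. Efficient algorithms for online subadditive combinatorial allocations. In \emph{SODA}, 2027. arXiv:2610.09050.

\bibitem{MP90} G.~J.~Mailath and A.~Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies}, 57(3):351--367, 1990.

\bibitem{MS83} R.~B.~Myerson and M.~A.~Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29(2):265--281, 1983.

\bibitem{Z20} H.~Zhang. Improved prophet inequalities for combinatorial welfare maximization with (approximately) subadditive agents. In \emph{ESA}, 2020.

\end{thebibliography}

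\appendix

\section{Appendix: Sellers with Several Items}
\label{app:multi}

In the following market all agents are subadditive. Treating the seller as another buyer therefore gives a constant-factor prophet inequality, but this guarantee does not carry over to the two-sided market.

\begin{proposition}
\label{prop:multi}
For every $m\ge2$, there is an unconstrained market with one subadditive seller who owns $m$ items and with $m$ independent additive buyers in which every Bayesian mechanism has ratio $O(1/\log m)$.
\end{proposition}

\begin{proof}
The seller's valuation is known. It is $2$ on $M$ and $1$ on every other nonempty set, so it is subadditive. Buyer $i$ values only item $i$, at $\xi_i/(4m)$. The $\xi_i$ are independent and lie in $[1,r]$ for $r=\sqrt m$, with $\Prob[\xi_i\ge y]=1/y$ on this interval. The expected optimal welfare is at least $\E[\xi_1]/4=(1+\ln r)/4$.

Let $\mathcal T$ be the event that some item is sold, and let $x=\Prob[\mathcal T]$. Any sale costs the seller at least $1$, so she must receive at least $x$ in expectation.

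Let $a_i(y)$ be the probability that buyer $i$ receives item $i$ when $\xi_i=y$. By the payment identity for Bayesian incentive compatibility and by individual rationality, her expected payment is at most
\[
\frac1{4m}\Big(\E[\xi_i\,a_i(\xi_i)]-\int_1^r\frac{a_i(y)}{y}\,dy\Big)=\frac{a_i(r)}{4m}\le\frac{r}{4m}\,\Prob[\xi_i=r\text{ and }\mathcal T].
\]
Let $Y=\frac r{4m}\,|\{i:\xi_i=r\}|$. Then $\E[Y]=\frac14$ and $\mathrm{Var}[Y]\le\frac1{16r}$. The budget condition and the Cauchy--Schwarz inequality give
\[
x\le\E\big[Y\cdot\one[\mathcal T]\big]\le\frac x4+\sqrt{\frac{x}{16r}},
\]
so $x\le\frac1{9r}$. The buyers' total value never exceeds $r/4$. The expected welfare is therefore at most $2+\frac1{36}$.
\end{proof}

\end{document}
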